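\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Perm}{\mathcal{P}}
\newcommand{\Relay}{\mathcal{R}}

\begin{document}

\title{Hiding Data Dependent Communications from a Partial Observer at Constant Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Suppose that $N$ users run a computation on their own devices, and that each
must send a message whose destination depends on personal data. Encryption
does not hide destinations. Scramblers, mix networks and onion routing do, but
when each device can handle only a few messages they multiply the traffic by a
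factor that grows with $N$. We show that this factor can be removed as soon as
the adversary misses a constant fraction of the links. We consider trusted
devices, messages of at least polylogarithmic length, and a passive observer
of any fixed set of, say, $99\%$ of the links. For every constant
$\eta\in(0,1)$, we deliver an arbitrary permutation of the messages with
negligible leakage and $O(1)$ times the non-private traffic. The load per
device and the number of rounds are at most $2^{(\log N)^\eta}$. At this load,
every protocol that only forwards messages has overhead
$\Omega((\log N)^{1-\eta})$, even for $(O(1),1/N)$-differential privacy
against an observer of $1\%$ of the links. Our main tool is a constant-rate
privacy amplification theorem: any weakly differentially private way of
permuting messages can be made statistically oblivious while sending only a
constant factor more data through it. The proof combines a percolation
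argument with recent network codes of Cao. We apply the result to
decentralized execution plans. Our bounds are asymptotic, and constant
overhead is not claimed against an observer of all links.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Patients who pool their medical records, or phone owners who train a shared
model, may prefer to compute among themselves instead of handing their data to
a server. Such a computation moves each record to the device in charge of its
key, its centroid or its closest peers. Whoever sees where a record goes then
learns something about its content, even if all devices are trustworthy and
all channels are encrypted.

Ladjel, Anciaux, Bellet and Scerri~\cite{LABS} formalized this leakage as
differential privacy of the communication graph. They asked how privacy trades
off against the number of records delivered, the total \emph{network load},
and the \emph{individual load} $n$ that one device must bear. The last
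constraint is what makes the problem hard, since a single trusted relay of
unlimited capacity would hide any permutation in two hops. Their scramblers
keep a channel to every target, which suits computations with few targets.
When all $N$ users are potential targets, one can stack scramblers in layers,
and each message is then transmitted about $\log N/\log n$ times.

One may hope to do better against an adversary that cannot watch the whole
network. Berman, Fiat and Ta-Shma~\cite{BFT} studied an observer who taps an
arbitrary constant fraction of the links, unknown to the users. Onion routing
is secure in their model, but it still takes $O(\log N)$ hops~\cite{GKK}.
There is a simple obstacle: a short path from a sender to its recipient may
happen to be tapped from end to end. So the two must be far apart in the
communication graph, and it seems that each message has to pay for the
distance.

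In this work, we show that it does not. Our first contribution makes the
obstacle precise. Every differentially private protocol that forwards
messages, and delivers a constant fraction of them, has overhead
$\Omega(\min\{\log N/\log n,\log(1/\delta)\})$ for constant $\epsilon$
(Theorem~\ref{thm:lower}). This covers any combination of sampling, flooding,
splitting and scrambling.

Our second and main contribution is privacy amplification at constant rate
(Theorem~\ref{thm:amplify}). Take any procedure for permuting messages in
which an exchange of two destinations goes unnoticed with some constant
probability. We send linear combinations of the messages through many
instances of it, with correlated random permutations. The result hides the
entire permutation up to negligible error, and the volume of data grows only
by a constant factor. Sequential repetition would cost a factor
$\log(N/\delta)$ for error $\delta$.

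Against a partial observer, two random relays already give such a weak
procedure. We thus obtain \emph{constant overhead with individual load
$N^{o(1)}$} (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}), which to
our knowledge no earlier protocol achieves. Our last contribution carries this
over to balanced multi-stage execution plans and to the clusters
of~\cite{LABS}.

Like~\cite{LABS}, we trust the devices and consider a passive adversary.
Unlike~\cite{LABS}, we assume for the constant-overhead results that the
tapped links are fixed in advance and form a fraction $p<1$ of all links.
Messages must have at least polylogarithmic length, and the protocol takes
$N^{o(1)}$ rounds. We rely on one deep external result, the network codes of
Cao~\cite{Cao}, stated in Appendix~\ref{app:templates}.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:forwarding}
gives a weakly private baseline and the lower bound.
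Section~\ref{sec:coding} presents the amplification, and
Section~\ref{sec:plans} applies it to execution plans.
Sections~\ref{sec:rw} and~\ref{sec:conclusion} discuss related work and open
questions.

\section{Problem Definition}
\label{sec:problem}

We write $[k]=\{1,\dots,k\}$ and $S_k$ for the permutations of $[k]$.
Products of permutations are compositions, and $\log$ is in base two. The
distance between two distributions is their total variation distance.

\subsection{Motivating Example}

\begin{example}
\label{ex:peers}
In a collaborative learning task, user $i$ sends a model update to a peer
$\pi(i)$ with a similar medical profile, and each user receives one update.
Direct delivery takes $N$ transmissions, but every tapped transmission reveals
a pair of similar patients. We would like to hide $\pi$ at the cost of $O(N)$
transmissions, without turning any device into a large server.
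\end{example}

We call this the \emph{permutation task}. Section~\ref{sec:plans} reduces more
general communication patterns to it.

\subsection{Execution Model}

There are $N$ devices, working in synchronous rounds. Any device can open a
secure channel to any other. A transmission from a device to itself is treated
like any other transmission. Devices follow the protocol, have private coins,
and keep their internal state secret. We charge for communication only.

In the permutation task, device $i$ holds a \emph{payload} of $\mu$ bits and a
destination $\pi(i)$, where $\pi\in S_N$. We consider protocols whose traffic
depends on the destinations and the coins, and not on the contents of the
payloads.

\subsection{Adversary and Security Models}

\begin{definition}[Observer]
A \emph{$p$-observer} is a set $W\subseteq[N]^2$ of tapped links with
$|W|\le pN^2$. It is chosen independently of the coins and stays fixed during
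the execution. Its \emph{view} lists the round, sender, receiver and length of
every transmission whose pair (sender, receiver) belongs to $W$.
\end{definition}

The protocol does not know $W$. The set is otherwise arbitrary, and may for
instance contain all links of the users under suspicion.

Two permutations are \emph{neighbors} if they differ by exchanging two
destinations, that is, $\pi'=\pi\,(a\;b)$ for a transposition $(a\;b)$.

\begin{definition}[Privacy]
A protocol is \emph{$(\epsilon,\delta)$-differentially private} against an
observer if, for all neighbors $\pi,\pi'$ and all sets $\mathcal O$ of views,
\[
P_\pi[\mathcal O]\le e^\epsilon P_{\pi'}[\mathcal O]+\delta .
\]
It is \emph{$\delta$-oblivious} if the views on any two permutations are at
distance at most $\delta$.
\end{definition}

\subsection{Performance Metrics}

We adapt the metrics of~\cite{LABS}.
\begin{itemize}
\item \emph{Utility} is the expected fraction of payload bits delivered. Our
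protocols always deliver everything.
\item \emph{Network load} is the total number of bits sent, including all
set-up traffic. The \emph{overhead} is the network load divided by $N\mu$.
\item \emph{Individual load} is at most $n$ if each device communicates with
at most $n$ others, and sends and receives at most $n\mu$ bits in total.
\end{itemize}
No devices beyond the $N$ participants are used.

\section{Solution by Forwarding}
\label{sec:forwarding}

We start with a cheap protocol whose guarantee is very weak. We then show that
forwarding cannot make the guarantee strong while keeping the cost low.

\subsection{Proposed Algorithm}

It will be convenient to handle several permutations at once, among the first
$M\le N$ devices. The other devices may help.

\begin{definition}[Permuter]
A \emph{$K$-row permuter} on $M$ devices has input
$\rho=(\rho_1,\dots,\rho_K)\in S_M^K$. Each device $i\in[M]$ holds $K$
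payloads, and after a fixed number of rounds the $r$-th one has reached device
$\rho_r(i)$. The permuter is \emph{$q$-private} if replacing one $\rho_r$ by a
neighbor changes the distribution of the view by distance at most $q$.
\end{definition}

An $(\epsilon,\delta_0)$-differentially private one-row permuter is
$(1-\gamma)$-private with $\gamma=e^{-\epsilon}(1-\delta_0)$. Indeed,
$P_{\pi'}[\mathcal O]\ge e^{-\epsilon}(P_\pi[\mathcal O]-\delta_0)$ implies
$P_\pi[\mathcal O]-P_{\pi'}[\mathcal O]\le1-\gamma$.

An \emph{instance} of a permuter is a choice of its input and coins. Calling
an instance again, on new payloads of the same length, repeats the same
traffic and reveals nothing new.

The one-row \emph{relay permuter} $\Relay$ draws two independent uniform
injections $f,f':[M]\to[N]$. On input $\sigma$, the payload of device $i$
follows the path
\[
i\;\to\;f(i)\;\to\;f'(\sigma(i))\;\to\;\sigma(i),
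\]
one hop per round. Appendix~\ref{app:setup} explains how devices learn their
next hops.

\subsection{Privacy Analysis}

The following is the crossover argument of~\cite{BFT}.

\begin{lemma}
\label{lem:relay}
Against every $p$-observer, $\Relay$ is $q$-private with
$q=1-(1-p)^4+2/N$. This holds even if $f$ and $f'$ are added to the view.
\end{lemma}

\begin{proof}
Run $\sigma$ and $\sigma\,(a\;b)$ with the same $f,f'$. The views coincide if
none of the four links from $\{f(a),f(b)\}$ to
$\{f'(\sigma(a)),f'(\sigma(b))\}$ is tapped. Let $U_{xy}$ indicate
$(x,y)\notin W$. For independent uniform $x,x',y,y'$, two applications of
Cauchy--Schwarz give
\[
\mathbb E[U_{xy}U_{x'y}U_{xy'}U_{x'y'}]
\ge\big(\mathbb E_y(\mathbb E_xU_{xy})^2\big)^2\ge(1-p)^4 .
\]
Conditioning on $x\ne x'$ and $y\ne y'$ loses at most $2/N$.
\end{proof}

\subsection{Performance Analysis}

The overhead of $\Relay$ is three, but it leaks with constant probability.
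Longer paths reduce the leakage, and for a broad class of protocols there is
no alternative.

A protocol is \emph{forwarding} if every transmitted bit is either a copy of
one payload bit or carries no payload data, and a payload bit is delivered
only through a chain of such copies. The protocol may split, drop, duplicate
and reorder payloads, add dummies, and choose routes with full knowledge of
$\pi$. Mix networks, onion routing and the algorithms of~\cite{LABS} are of
this type once encryption is abstracted away.

\begin{theorem}
\label{thm:lower}
Fix $p,u\in(0,1]$ and $\epsilon\ge0$. Consider a forwarding protocol with
utility at least $u$ and at most $n\ge2$ channels per device, which is
$(\epsilon,\delta)$-differentially private against every $p$-observer. Its
expected overhead on a uniform permutation is
\[
\Omega\Big(\min\Big\{\frac{\log N}{\log n},\ \log\frac1\delta\Big\}\Big).
\]
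\end{theorem}

The proof is in Appendix~\ref{app:lower}. It shows that senders are typically
this far from their recipients in \emph{any} private protocol with $n$
channels per device. To reach constant overhead we must therefore move data
over long distances at less than the cost of routing it.

\section{Amplifying Privacy via Network Coding}
\label{sec:coding}

We now let devices form linear combinations of payloads. The idea is to run
many copies of one network code, and to hide which device plays which part in
which copy. The observer sees fragments of the copies, but cannot tell which
fragments belong together.

\subsection{Proposed Algorithm}

Let $\F$ be the field with $2^{12}$ elements.

\begin{definition}[Code]
\label{def:code}
A \emph{code} $G$ of \emph{width} $w$ consists of a directed graph $(V,E)$ of
\emph{sites} and \emph{links}, $k$ pairs $(s_j,t_j)$ made of $2k$ distinct
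sites called \emph{terminals}, and a fixed sequence of $\tau$
\emph{transmissions}. Site $s_j$ initially holds an arbitrary $x_j\in\F^w$. A
transmission on a link $(u,v)$ sends one symbol, a fixed linear function of
what $u$ holds or has received. At the end, each $t_j$ recovers $x_j$ by a
fixed linear map. The \emph{cost} of $G$ is $\tau/(kw)$.
\end{definition}

A link may carry many transmissions. We discard unused links and isolated
sites, so $k\le|E|\le\tau$ and $|V|\le2|E|$. By working coordinatewise,
symbols may be replaced with vectors over $\F$ of any fixed length.

Given a code $G$ and a $K$-row permuter $\Perm$, we define a $kK$-row permuter
$G[\Perm]$ on the same $M$ devices. Its input is $(\rho_{j,r})$, for $j\in[k]$
and $r\in[K]$. Each device keeps a \emph{slot} $(v,r)$ for every site $v$ and
every $r\in[K]$. Its payload in row $(j,r)$ starts in its slot $(s_j,r)$.

\begin{enumerate}
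\item For each $r$ and each $v\notin\{t_1,\dots,t_k\}$, draw an independent
uniform $g_{v,r}\in S_M$. Set
\begin{equation}
\label{eq:gauge}
g_{t_j,r}=\rho_{j,r}\,g_{s_j,r}.
\end{equation}
We call the family $g$ a \emph{labeling} for $\rho$.
\item For each link $e=(u,v)$, create an instance $\Perm_e$ of $\Perm$, with
independent coins and with input
\begin{equation}
\label{eq:wiring}
\sigma_{e,r}=g_{v,r}\,g_{u,r}^{-1}\qquad(r\in[K]).
\end{equation}
\item Go through the transmissions of $G$ in order. For a transmission on
$e=(u,v)$, every slot $(u,r)$ computes the prescribed symbol. One call to
$\Perm_e$ carries these symbols to the slots $(v,r)$.
\item Every slot $(t_j,r)$ decodes its output.
\end{enumerate}

To see that this is correct, fix $r$ and $m\in[M]$. By~\eqref{eq:wiring}, the
slots $(v,r)$ on the devices $g_{v,r}(m)$ exchange symbols only with each
other, and together run one copy of $G$. This copy takes a payload from device
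$i=g_{s_j,r}(m)$ to device $g_{t_j,r}(m)=\rho_{j,r}(i)$. In total, $G[\Perm]$
makes $\tau$ calls to $\Perm$, on payloads $w$ times shorter than its own.

\subsection{Privacy Analysis: One Level}

Let $G^+$ be the undirected multigraph on $V$ with one edge for each link, and
one \emph{demand edge} $d_j=s_jt_j$ for each pair. Demand edges represent
auxiliary knowledge: an adversary who attacks one destination may know all the
others.

\begin{definition}[Exposure]
Declare every demand edge open, and every link open independently with
probability $q$. The \emph{exposure} $\phi_G(q)$ is the maximum over $j$ of
the probability that an open path joins $s_j$ to $t_j$ in $G^+-d_j$.
\end{definition}

\begin{theorem}
\label{thm:perc}
If $\Perm$ is $q$-private against an observer, then $G[\Perm]$ is
$\phi_G(q)$-private against the same observer.
\end{theorem}

\begin{proof}
Let $\rho'$ agree with $\rho$ except that $\rho'_{j,r}=\rho_{j,r}(a\;b)$. We
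drop the index $r$ from the notation. Labels with other values of this index
are never modified.

\emph{Step 1: one hidden bit per site.} Draw a labeling $g$ for $\rho$, and
let $\theta=g_{s_j}^{-1}(a\;b)\,g_{s_j}$, which is a transposition. For
$\beta\in\F_2$, let $Z_\beta$ be the set of $z\in\F_2^V$ such that
\[
z_{s_j}=0,\qquad z_{t_j}=\beta,\qquad z_{s_i}=z_{t_i}\quad(i\ne j).
\]
Draw $z$ uniformly from $Z_\beta$, independently of $g$, and put
$\tilde g_v=g_v\theta^{z_v}$.

Then $\tilde g$ is distributed as a labeling for $\rho$ if $\beta=0$, and as a
labeling for $\rho'$ if $\beta=1$. Indeed, $\tilde g_{s_j}=g_{s_j}$. Given
this label and $z$, the other free labels are multiplied by fixed
permutations, so they remain independent and uniform. Finally,
$\tilde g_{t_i}=\rho_i\tilde g_{s_i}$ for $i\ne j$, and
\[
\tilde g_{t_j}=\rho_jg_{s_j}\theta^\beta
=\rho_j(a\;b)^\beta\,\tilde g_{s_j}.
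\]
It therefore suffices to fix $g$, run the protocol with $\tilde g$, and
compare the views for $\beta=0$ and $\beta=1$.

\emph{Step 2: each link reveals one bit or nothing.} For $e=(u,v)$, row $r$ of
the input of $\Perm_e$ is $g_v\theta^{z_u+z_v}g_u^{-1}$. Its two possible
values differ by the transposition $g_u\theta g_u^{-1}$, and the other rows
are fixed. So the view of $\Perm_e$ has law $Q_e^{z_u+z_v}$, for two laws
$Q_e^0,Q_e^1$ at distance at most $q$. Their pointwise minimum has mass at
least $1-q$. Hence there are distributions $Q_e^*,R_e^0,R_e^1$ with
\[
Q_e^c=(1-q)\,Q_e^*+q\,R_e^c\qquad(c=0,1).
\]
The instances have independent coins, and their views determine the view of
$G[\Perm]$. That view can thus be generated by opening each link independently
with probability $q$, and reading $z_u+z_v$ on the open links only.

\emph{Step 3: flipping a component.} Fix the open links, and suppose that no
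open path joins $s_j$ to $t_j$ in $G^+-d_j$. Let $U$ be the open component of
$t_j$ in this graph. It does not contain $s_j$, and for $i\ne j$ it contains
both or neither of $s_i,t_i$. So $z\mapsto z+\mathbf 1_U$ is a bijection from
$Z_0$ to $Z_1$. It preserves $z_u+z_v$ on every open link, so the two views
have the same conditional law. The remaining event has probability at most
$\phi_G(q)$.
\end{proof}

The proof applies unchanged if the view of each instance is extended by
further functions of its input and coins, as in Lemma~\ref{lem:relay}.

\begin{example}
\label{ex:path}
A path of $h$ links carrying one pair has cost $h$ and exposure $q^h$. This is
amplification by sequential repetition.
\end{example}

\subsection{Privacy Analysis: Amplification at Constant Rate}

We need codes with the exposure of a long path and the cost of a short one.
Large distances between $s_j$ and $t_j$ are not enough. If $s_j$ is close to
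$t_i$ and $s_i$ is close to $t_j$, then the demand edge $d_i$ creates a
shortcut. We also need to control the number of paths.

\begin{definition}[Template]
A code is an \emph{$(L,\Delta)$-template} if, for every $j$, each site at
distance less than $L$ from $s_j$ in $G^+-d_j$ is different from $t_j$ and has
degree at most $\Delta$ in $G^+$.
\end{definition}

\begin{lemma}
\label{lem:exposure}
An $(L,\Delta)$-template has $\phi_G(q)\le q^{L/4}$ for all $q\le\Delta^{-4}$.
\end{lemma}

\begin{proof}
A simple path from $s_j$ to $t_j$ in $G^+-d_j$ has at least $L$ edges, and
there are at most $\Delta^L$ choices for its first $L$ edges. The first edge
is a link, and no two demand edges are adjacent. So at least $L/2$ of these
edges are links, and $\phi_G(q)\le\Delta^Lq^{L/2}\le q^{L/4}$.
\end{proof}

\begin{lemma}
\label{lem:templates}
There is an integer $C_1\ge4$ such that for every integer $L\ge C_1$ there
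exist
\begin{enumerate}
\item[(a)] an $(L,C_1)$-template of width at most $2^{C_1\log^2L}$, and
\item[(b)] an $(L,2^{C_1\log^2L})$-template of width one.
\end{enumerate}
Both have cost at most $C_1$ and at most $2^{C_1L^2}$ transmissions.
\end{lemma}

The proof, in Appendix~\ref{app:templates}, places two layers of Cao's codes
in series. They are joined by a matching that leaves no short cycle through a
demand edge.

A template multiplies the privacy exponent by $L/4$ and the volume of data by
a constant. We can now iterate. Put $\lambda=\log(N/\delta)$, where
$0<\delta<1$. Given a constant $C$, we say that $(N,\delta,t,\mu)$ is
\emph{$C$-admissible} if $t$ is an integer and
\begin{equation}
\label{eq:adm}
\begin{gathered}
1\le t\le\log\lambda,\qquad \mu\ge\lambda^C,\\
n:=2^{Ct\lambda^{1/t}}\le\sqrt N .
\end{gathered}
\end{equation}

\begin{theorem}[Constant-rate amplification]
\label{thm:amplify}
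For every $\gamma\in(0,1]$ there is a constant $C$ such that, for all
$C$-admissible parameters, there is an $M\le N$ with the following property.
Any one-row permuter $\Perm$ on $M$ devices yields a protocol for the
permutation task on $N$ devices, which is $\delta$-oblivious against every
observer for which $\Perm$ is $(1-\gamma)$-private.

The protocol makes at most $n$ calls to $\Perm$, whose payloads total at most
$C^tN\mu$ bits. Its remaining traffic follows a fixed pattern, with overhead
at most $C$, individual load at most $n$ and at most $n$ rounds.
\end{theorem}

\begin{proof}
Implicit constants may depend on $\gamma$. Set
\begin{gather*}
L=\max\{C_1,\,4\lceil(\lambda+4)^{1/(2t)}\rceil\},\\
L_0=\lceil4C_1\log^2L\rceil,\qquad h=\lceil(4\ln C_1)/\gamma\rceil .
\end{gather*}
Let $G_0$ be template (a) for $L_0$, with $k_0$ pairs, $\tau_0$ transmissions
and width $w$. Let $G$ be template (b) for $L$, with $k$ pairs, $\tau$
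transmissions and degree bound $\Delta=2^{C_1\log^2L}$. Note that
$L^2=O(\lambda^{1/t})$, $L_0=O(L)$, and $w\le2^{C_1\log^2L_0}=O(\lambda)$. We
pad payloads to a length $\mu'\le2\mu$ divisible by $12w$.

\emph{Step 1: iteration.} We apply Theorem~\ref{thm:perc} repeatedly. The path
of Example~\ref{ex:path} turns $\Perm$ into a $C_1^{-4}$-private permuter
$\Perm_0$. By Lemma~\ref{lem:exposure}, $\Perm_1=G_0[\Perm_0]$ is
$q_1$-private with $q_1=2^{-L_0}\le\Delta^{-4}$. Let
$\Perm_{i+1}=G[\Perm_i]$ for $i=1,\dots,2t$. By the same lemma and induction,
$\Perm^*=\Perm_{2t+1}$ is $q^*$-private with
\[
q^*=q_1^{(L/4)^{2t}}\le2^{-\lambda-4}=\frac{\delta}{16N}.
\]
It has $K=k_0k^{2t}$ rows. It makes $Q=h\tau_0\tau^{2t}$ calls to $\Perm$,
each with payloads of $\mu'/w$ bits. Lemma~\ref{lem:templates} gives
\begin{equation}
\label{eq:count}
K\le Q\le2^{O(t\lambda^{1/t})},\qquad Q\le hC_1^{2t+1}Kw .
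\end{equation}
Any two inputs of $\Perm^*$ are connected by at most $KM$ transpositions, so
their views are at distance at most $KMq^*$.

\emph{Step 2: from rows to arbitrary permutations.} For $C$ large enough,
$K\le\sqrt N$. Let $M=K\lceil N/K^2\rceil$, so that $N\le KM\le2N$ and
$M\le N$. Number the cells of a $K\times M$ array, and let device $i$ hold
column $i$. Move the payload of device $x$ to cell $x$, fill the other cells
with dummies, and extend $\pi$ by the identity.

We use the classical three-stage decomposition. Form the bipartite multigraph
with one edge from the row of each cell to the row of its destination. It is
$M$-regular, so it has a proper edge coloring with $M$ colors. Move each
payload within its row to the column given by its color, then within that
column to its destination row, then within that row to its destination cell.
Each stage is a permutation of the cells.

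The first and third stages are inputs for $\Perm^*$. The second preserves each
of the $K$ blocks of $M/K$ consecutive columns, and each block has $M$ cells.
It becomes an input for $\Perm^*$ after a fixed rearrangement that turns
blocks into rows, which we undo afterwards. We run the three stages with
independent coins, and finally move cell $y$ to device $y$ for all $y\le N$.

\emph{Step 3: accounting.} The views on any two permutations are at distance
at most $3KMq^*<\delta/2$. By~\eqref{eq:count}, the $3Q$ calls to $\Perm$
carry
\[
3QM\mu'/w\le12\,hC_1^{2t+1}N\mu
\]
bits. The four fixed moves have overhead $O(1)$ and individual load $O(K)$.

It remains to compute the coloring, the labelings and the inputs of the
instances. Appendix~\ref{app:setup} does this with a fixed traffic pattern,
network load $N\lambda^{O(1)}$, individual load $O(Q)+\lambda^{O(1)}$ and
$\lambda^{O(1)}$ rounds. Its sampling error is at most $\delta/4$ on each
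input, so the protocol is $\delta$-oblivious. We have $\mu\ge\lambda^C$, and
also $n\ge\lambda^C$ because $t\lambda^{1/t}\ge\log\lambda$. All the stated
bounds follow for $C$ large enough.
\end{proof}

Theorem~\ref{thm:amplify} holds for any observer, including one who taps all
links. Partial observation is needed only to supply a cheap $\Perm$.

\subsection{Performance Analysis}

\begin{theorem}[Main result]
\label{thm:main}
For every $p<1$ there is a constant $C$ such that, for all $C$-admissible
parameters, the permutation task has a protocol that is $\delta$-oblivious
against every $p$-observer. It delivers all payloads with overhead at most
$C^t$. Its individual load and its number of rounds are at most
$2^{Ct\lambda^{1/t}}$, where $\lambda=\log(N/\delta)$.
\end{theorem}

\begin{proof}
Let $\gamma=(1-p)^4/2$. For large $C$, condition~\eqref{eq:adm} forces
$2/N\le\gamma$, so $\Relay$ is $(1-\gamma)$-private by Lemma~\ref{lem:relay}.
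Apply Theorem~\ref{thm:amplify} to $\Relay$, drawing its injections in the
set-up as described in Appendix~\ref{app:setup}. Each call takes three rounds
and transmits each of its payloads three times. It involves each device in at
most six transmissions. Enlarging $C$ absorbs these factors.
\end{proof}

\begin{corollary}
\label{cor:main}
Fix $p<1$, $A\ge1$ and $\eta\in(0,1)$, and let $\delta=2^{-(\log N)^A}$. There
is a constant $c$ such that, for large $N$ and $\mu\ge(\log N)^c$, the
permutation task has $\delta$-oblivious protocols against all $p$-observers
with either
\begin{enumerate}
\item[(a)] overhead $O(1)$, and individual load and rounds at most
$2^{(\log N)^\eta}$; or
\item[(b)] overhead $O((\log N)^\eta)$, and individual load and rounds
$(\log N)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\lambda\le2(\log N)^A$, and we may assume $C\ge2$. For (a), take
$t=\lceil2A/\eta\rceil$. For (b), take $t=\lceil\xi\log\lambda\rceil$ with
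$\xi=\eta/(A\log C)$, so that $C^t\le C\lambda^{\eta/A}$ and
$\lambda^{1/t}\le2^{1/\xi}$.
\end{proof}

At these two individual loads, Theorem~\ref{thm:lower} shows that forwarding
needs overhead $\Omega((\log N)^{1-\eta})$ and $\Omega(\log N/\log\log N)$
respectively. This is so even if it drops half the messages and provides only
$(O(1),1/N)$-differential privacy.

\section{Application to Execution Plans}
\label{sec:plans}

In this section $p<1$, $A$ and $\eta$ are fixed, $N$ is large,
$2^{-(\log N)^A}\le\delta<1$, and $\mu\ge(\log N)^c$ for a large enough
constant $c$. We apply Corollary~\ref{cor:main}(a) with exponents $A+1$ and
$\eta/2$, letting each device play the same constant number of virtual
devices. A $p$-observer then induces a $p$-observer of the virtual devices.

\subsection{Balanced Plans}

\begin{corollary}
Fix $d$. Consider a plan with a public number $I\le2^{(\log N)^A}$ of stages,
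in each of which every device sends and receives at most $d$ payloads.
Destinations may depend arbitrarily on the data and on earlier stages. The
plan can be run exactly, with network load $O(N\mu)$ and individual load
$2^{(\log N)^\eta}$ per stage, so that the views of a $p$-observer on any two
datasets are at distance at most $\delta$.
\end{corollary}

\begin{proof}
Complete each stage with dummies to a permutation of $dN$ virtual devices.
This needs only sorting and prefix sums, which we add to the set-up. Use fresh
coins in every stage. Given the past, the view of a stage is within
$\delta'=2^{-(\log N)^{A+1}}$ of the view on the identity permutation. So the
whole view is within $I\delta'\le\delta/2$ of a fixed distribution.
\end{proof}

No bound on the influence of a record is required: changing one record may
change every later destination.

\subsection{Clusters}

In a cluster~\cite{LABS}, each of the $N$ devices has a payload for one of $T$
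publicly known target devices. Neighboring inputs differ in the message of one
source. The number $c_j$ of payloads for target $j$ is now sensitive, and we
protect it with standard nonnegative noise (see, e.g.,~\cite{CHM}).

\begin{corollary}
Let $0<\epsilon\le1$ and $T\ln(8/\delta)\le\epsilon N$. All payloads of a
cluster can be delivered with overhead $O(1)$ and
$(\epsilon,\delta)$-differential privacy against every $p$-observer. The
individual load is at most $2^{(\log N)^\eta}$, plus
$c_j+O(\epsilon^{-1}\ln(8/\delta))$ at target $j$.
\end{corollary}

\begin{proof}
Let $b=\lceil(2/\epsilon)\ln(8/\delta)\rceil$. Target $j$ draws
$Y_j\in\{0,\dots,2b\}$ with probability proportional to
$e^{-\epsilon|Y_j-b|/2}$. Put $u_j=c_j+Y_j$. Neighboring inputs change at most
two counts, each by one, and each extreme value of $Y_j$ has probability at
most $\delta/8$. So the vector $u$ is $(\epsilon,\delta/4)$-differentially
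private.

We have $\sum_ju_j\le N+2bT\le7N$. Use $7N$ virtual devices, and reserve
consecutive intervals of lengths $u_1,\dots,u_T$ among them. By sorting and
prefix sums, the set-up computes a permutation that sends the payloads for
target $j$ into interval $j$, and flagged dummies to all other positions. Run
it $(\delta/8)$-obliviously. Then every position in interval $j$ forwards what
it received to target $j$.

The view is within $\delta/8$ of a randomized function of $u$. It is therefore
differentially private with parameters $\epsilon$ and
$\delta/4+(1+e^\epsilon)\delta/8\le\delta$.
\end{proof}

\subsection{Compromised Devices}

So far all devices were trusted. This assumption can be replaced by a trusted
set-up.

\begin{proposition}
In Theorem~\ref{thm:main}, let the set-up be performed by a trusted dealer who
knows $\pi$ but not the payloads, and whose own load is unrestricted. Suppose
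the adversary also reads the state of a fixed set of devices, all of whose
links belong to $W$, where still $|W|\le pN^2$. With $O(C^tN\mu)$ further bits
from the dealer, any two inputs that give these devices the same inputs and
outputs produce views at distance at most $\delta$.
\end{proposition}

\begin{proof}
The dealer tells each device only its next hops. For compromised devices these
are determined by the tapped transmissions and the injections $f,f'$. The same
holds for the pattern of the dealer's traffic. Lemma~\ref{lem:relay} already
includes the injections in the view.

The dealer also draws an independent uniform pad for every packet on every
hop. Each outgoing packet is a linear function of the sender's own payload and
the packets it has received. The sender is given one offset: the outgoing pad
minus that linear function of the incoming pads, with pad zero for its own
payload. It can then compute the padded outgoing packet from the padded
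incoming ones. A last offset lets each recipient unpad its output.

The padded packets are independent and uniform, whatever the payloads and
routes. Each offset is determined by the padded packets that its holder sends
and receives, and by that holder's input and output. So the compromised states
can be simulated from the view and from these inputs and outputs.
\end{proof}

\section{Related Work}
\label{sec:rw}

\emph{Anonymous communications.}
Mix networks are due to Chaum~\cite{Chaum}, and Rackoff and Simon~\cite{RS}
proved that polylogarithmically many hops resist traffic analysis. The closest
work to ours is~\cite{BFT,GKK}, from which we take the partial observer and
the argument of Lemma~\ref{lem:relay}. Those protocols are far simpler than
ours and need no joint set-up, but they forward messages and fall under
Theorem~\ref{thm:lower}. That theorem develops a familiar observation about
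fully observed paths, which also underlies bounds in the anonymity
trilemma~\cite{Trilemma}. We do not contradict the trilemma, which trades
dummy traffic against latency. Coding has been used before to obtain anonymity
without public keys~\cite{KCK}.

\emph{Differentially private communication patterns.}
Besides~\cite{LABS}, differential privacy has been used to reduce the cost of
onion routing~\cite{ALU} and of shuffling~\cite{GKLX}.
Theorem~\ref{thm:amplify} goes in the opposite direction, recovering
obliviousness from the relaxed guarantee at constant rate. Its aim is
analogous to that of constant-rate combiners for oblivious
transfer~\cite{HIKN}. Dong, Wang and Yi~\cite{DWY} determine the leading-order
cost of oblivious permutation among servers that each hold many records.

\emph{Network coding.}
Li and Li~\cite{LL} conjectured that coding cannot beat routing for unicast
pairs in undirected networks. Zhang, Li and Li~\cite{ZLL} disproved this, as
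did Braverman and He independently (see~\cite{Cao}). Cao~\cite{Cao} obtained
the optimal logarithmic gap, and all the bandwidth saving in our templates
comes from his construction. Coding gaps have also been applied to
external-memory sorting~\cite{LLL}.

Substituting the pairs of one code for the links of another, and joining
copies so as to avoid short cycles, are ideas of Braverman, Garg and
Schvartzman~\cite{BGS}. Their product multiplies graph distances. At constant
cost, distances cannot exceed $O(\log N)$, which by itself would give only
inverse polynomial leakage. Our independent labelings multiply privacy
exponents directly, and this is why $\delta$ can be negligible.

\emph{Reconstruction on graphs.}
Step 1 of the proof of Theorem~\ref{thm:perc} reduces traffic analysis to the
problem of recovering bits on vertices from noisy sums on edges. Bounding such
recovery by percolation, as in Steps 2 and 3, is a known
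method~\cite{AMMSS,PW}.

\section{Conclusion}
\label{sec:conclusion}

We showed that trusted devices with individual load $N^{o(1)}$ can hide a
permutation from a fixed partial observer at constant overhead, which is
impossible by forwarding at the same leakage. The constants inherited from the
underlying codes are very large, and we make no claim of practicality.

Several questions remain. We do not know whether constant overhead is
compatible with constant individual load, or with an observer who moves its
taps during the execution. It would also be valuable to tolerate compromised
devices without a dealer. Finally, Theorem~\ref{thm:perc} applies to any code,
so small codes of low exposure would translate directly into better concrete
protocols.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\ell\ge0$ be an integer with $\ell+1\le\sqrt pN/2$. Choose a uniform set
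$X$ of $\lfloor\sqrt pN\rfloor$ devices, independently of the execution, and
tap $W=X\times X$. Any given $\ell+1$ or fewer devices all lie in $X$ with
probability at least
\[
\Big(\frac{|X|-\ell}{N}\Big)^{\ell+1}\ge\alpha:=(\sqrt p/2)^{\ell+1}.
\]

Fix a device $i$. Let $E_j$ be the event that the observed transmissions,
taken as undirected edges, contain a path of length at most $\ell$ from $i$ to
$j$. In any execution, $E_j$ holds for at most $1+n+\dots+n^\ell\le2n^\ell$
values of $j$.

Let $\pi$ and $j$ be independent and uniform. Obtain $\pi^j$ from $\pi$ by
exchanging the destinations of $i$ and $\pi^{-1}(j)$. Then $\pi^j$ is uniform,
$\pi^j(i)=j$, and $\pi^j$ is equal to $\pi$ or is a neighbor of it. For each
$X$, $\pi$ and $j$, privacy gives
$P_{\pi^j}[E_j]\le e^\epsilon P_\pi[E_j]+\delta$. Averaging over all three,
\[
\alpha\,P[\operatorname{dist}(i,\pi(i))\le\ell]
\le\frac{2e^\epsilon n^\ell}{N}+\delta,
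\]
where the distance is taken in the full communication graph.

Let $m=\min\{\log N/\log n,\log(1/\delta)\}$ and $\ell=\lfloor cm\rfloor$, for
a small constant $c=c(p)>0$. Once $m$ exceeds a constant depending on
$p,u,\epsilon$, the right side is at most $\alpha u/2$. Then, in expectation,
at least $uN\mu/2$ payload bits are delivered over a distance greater than
$\ell$. Forwarding transmits each of them at least $\ell+1$ times, so the
overhead is at least $ucm/2$. For bounded $m$, the claim follows because an
expected fraction at least $u-1/N$ of the bits must be transmitted at least
once. \hfill$\square$

\section{Proof of Lemma~\ref{lem:templates}}
\label{app:templates}

\subsection{The Result We Use}

A \emph{linear computation} has sites, links and transmissions as in
Definition~\ref{def:code}. Its inputs and outputs are single symbols, a site
may hold several of them, and the outputs need not equal the inputs.

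\begin{theorem}[Cao~\cite{Cao}]
\label{thm:cao}
There is an integer $C_0$ such that, for every integer $L\ge C_0$, there is a
linear computation over $\F$ with $R$ input--output pairs satisfying the
following.
\begin{enumerate}
\item[(i)] $R\le2^{C_0L}$, and there are at most $C_0R$ transmissions.
\item[(ii)] The map from inputs to outputs is $\mathrm{Id}+H$, where
$\operatorname{rank}H\le C_0R/L$.
\item[(iii)] The two ends of every pair are at undirected distance at least
$L$.
\item[(iv)] For some integer $B\le2^{C_0\log^2L}$, the pairs form at most
$2R/B$ packets, each consisting of at most $B$ pairs with the same two ends.
Every site has at most $C_0$ neighbors and is an end of at most $C_0$ packets.
\end{enumerate}
\end{theorem}

Items (i)--(iii) and the packets are Proposition~7.1 of~\cite{Cao}, with its
parameter $s=\Theta(L)$ and $B=(4s^2)^{\lceil\log s\rceil+1}$. The bounds per
site in (iv) are not repeated in that proposition, and we take them from its
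construction. It consists of modules of bounded degree (Lemma~7.2 there).
Their terminals and interfaces are spread over the vertices of a fixed-degree
graph, boundedly many per vertex (Sections~6 and~7.1), and each interface
packet adds two links or a private path (Section~7.2). The vertex of high
degree in~\cite{Cao} appears only in the final correction, which is Step~1
below. Remark~\ref{rem:nodegree} states what follows from (i)--(iii) alone.

\subsection{Construction of the Templates}

Assume $L\ge8C_0$. Take $w=\lceil B/8\rceil$ for part (a) and $w=1$ for part
(b).

\emph{Step 1: exact recovery.} This step is a variant of Lemma~3.1
of~\cite{Cao}. We give it in full to keep track of degrees. Let
$r=\operatorname{rank}H\le R/8$. Choose sets $I,J$ of $r$ rows and $r$ columns
such that $H[I,J]$ is invertible, and let $U=[R]\setminus(I\cup J)$.

Run the computation on an input $x$ supported on $U$. The outputs indexed by
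$I$ equal $(Hx)_I$. Send them to a new site, the \emph{hub}. The hub computes
the vector $y$ supported on $J$ with $(Hy)_I=(Hx)_I$. The rows in $I$ span the
row space of $H$, so $Hy=Hx$. Send $y$ to the inputs indexed by $J$, and run
the computation again on $y$, using the same sites and links. For $i\in U$,
the difference of the two outputs is $(x+Hx-y-Hy)_i=x_i$.

Each site that sends to the hub gets one private path of $L$ links for this
purpose, and so does each site that receives from it. The hub is then at
distance at least $L$ from every original site, and (iii) still holds. There
are at most $2C_0R+2rL\le4C_0R$ transmissions. Every site other than the hub
meets at most $2C_0+2$ links.

\emph{Step 2: distinct terminals.} Split the pairs of $U$ in each packet into
groups of $w$, which we call \emph{sessions}, and set leftover inputs to zero.
At most $(2R/B)(w-1)\le R/4$ pairs are left over. Since $|U|\ge3R/4$, the
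sessions cover at least $R/2$ pairs. Give each session two new leaves as
terminals, attached to its two ends.

We obtain a code $G_1$ of width $w$ and cost at most $c_1=8C_0+4$. The two
terminals of a session are at distance at least $L$ from each other and from
the hub. All other sites have degree at most
$D=\lceil2C_0+2+C_0B/w\rceil$. This is $O(1)$ in case (a), and
$2^{O(\log^2L)}$ in case (b).

\emph{Step 3: two layers in series.} Let $\Lambda=D^{L+1}$. Let $A$ and $A'$
each be a disjoint union of copies of $G_1$, with $k'$ sessions each, where
$2\Lambda\le k'\le2\Lambda+R$. Form an auxiliary undirected graph $\Gamma$
from $A\sqcup A'$ by deleting the hubs and merging the two terminals of every
session into one vertex.

Repeatedly add to $\Gamma$ a \emph{matching edge} between an unmatched session
of $A$ and an unmatched session of $A'$ whose current distance exceeds $L$.
Degrees stay at most $D$, so a ball of radius $L$ has at most $\Lambda$
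vertices. We can thus continue while more than $\Lambda$ sessions on each side
are unmatched, and we obtain $k\ge k'/2$ matching edges. Every cycle of
$\Gamma$ that contains a matching edge has length greater than $L$, as one
sees from the last matching edge added to it.

For each matched pair of sessions $(a,a')$, add a link from $t_a$ to $s_{a'}$,
and declare $(s_a,t_{a'})$ a pair of the new code $G$. To run $G$, run $A$,
pass its outputs along the new links, and run $A'$. Unmatched sessions receive
input zero. The cost is at most $4c_1+1$, and the number of transmissions is
$O(k'w)=2^{O(L\log^2L)}$.

\emph{Step 4: $G$ is an $(L,D)$-template.} Each match $(a,a')$ gives two
\emph{crossing edges} of $G^+$: the link $t_as_{a'}$ and the demand edge
$s_at_{a'}$. They are the only edges between $A$ and $A'$, and they join
terminals of sessions. So in $G^+$ the hubs remain at distance at least $L$
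from all such terminals, and all other sites have degree at most $D$. It
remains to show that no cycle of length at most $L$ in $G^+$ contains a
crossing edge. Then $s_j$ and $t_j$ are at distance at least $L$ in $G^+-d_j$.

Suppose that $Z$ is such a cycle. It contains a terminal, so it avoids the
hubs. Map it to $\Gamma$, sending both crossing edges of a match to the
matching edge. The image is a connected subgraph with at most $L$ edges. Hence
each of its matching edges is a bridge of the image, and the components left
by deleting them are arranged in a tree.

Take a leaf of this tree. It meets only one matching edge of the image, say
$(a,a')$, and by symmetry we may assume that it lies on the side of $A$. The
crossing edges cut $Z$ into paths, and at least one of these paths maps into
the leaf. On $Z$, this path is preceded and followed by crossing edges of the
match $(a,a')$. These two edges are distinct, because $Z$ is a simple cycle
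that crosses between $A$ and $A'$ at least twice. The path therefore joins
$s_a$ to $t_a$ inside $A$, with fewer than $L$ edges. This contradicts Step~2.

Taking $C_1$ large enough completes the proof. \hfill$\square$

\begin{remark}
\label{rem:nodegree}
Without item (iv), the same construction with $w=1$ gives
$(L,2^{O(L)})$-templates of constant cost, with $2^{O(L^2)}$ transmissions. A
$2^{-x}$-private permuter can be fed to such a template with any $L\le cx$,
for a constant $c>0$. This raises the exponent $x$ to $\Omega(x^2)$. Starting
from a large constant exponent, $O(\log\log\lambda)$ such levels can replace
$G_0$ in the proof of Theorem~\ref{thm:amplify}. Items (i)--(iii) alone
therefore give Corollary~\ref{cor:main}(a) with overhead
$(\log\log N)^{O(1)}$.
\end{remark}

\section{Details of the Set-Up}
\label{app:setup}

The set-up handles destinations and labels only, never payloads. We can thus
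afford a generic method.

\emph{Simulation with fixed traffic.} Consider an exclusive-access parallel
random access machine with $N\lambda^{O(1)}$ processors and memory cells,
whose word length and running time are $\lambda^{O(1)}$. One step is simulated
by sorting the memory requests together with the cells by address, serving
each request from the adjacent record, and sorting back. Use Batcher's sorting
network~\cite{Batcher}, which has depth $O(\log^2m)$ on $m$ records, and
spread its wires evenly over the devices. Every comparator exchanges two
records of fixed length, whatever the outcome. The traffic is thus fixed, and
each device uses $\lambda^{O(1)}$ bits, channels and rounds.

\emph{What is computed.} The three-stage decomposition of a permutation of $m$
items can be computed by $m$ processors in time $O(\log^3m)$~\cite{LPV}.

The recursion in Theorem~\ref{thm:amplify} has $2t+2$ levels. At each level,
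the number of link instances times the number of their rows is at most $Q$,
because $k\le|E|\le\tau$ for every code. Since $|V|\le2|E|$, there are $O(tQ)$
permutations in~\eqref{eq:gauge} and~\eqref{eq:wiring} altogether, counting
the free labels. By~\eqref{eq:count}, $w=O(\lambda)$ and $t\le\log\lambda$,
their tables have $O(tQM)=N\lambda^{O(1)}$ entries. Products and inverses are
computed entrywise in parallel, level by level.

A uniform permutation is drawn by sorting independent random keys of
$O(\lambda)$ bits. We choose their length so that a tie occurs anywhere with
probability at most $\delta/8$. Given no tie, the permutations are exactly
uniform and independent. Ties are broken by index, so delivery is never
affected. Finally, for each of the at most $3Q$ instances of $\Perm$, the
entry $\sigma(i)$ is sent from its fixed location to device $i$.

\emph{The relay permuter.} Each instance of $\Relay$ also needs two uniform
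injections $[M]\to[N]$. The templates have at least four pairs, so
$M\le2N/K\le N/2$. Proceed in phases. In each phase, every unassigned index
proposes a uniform device, and keeps it if no other index holds or proposes
it. Conflicts are detected by sorting, and each proposal succeeds with
probability at least $1/2$.

After $O(\lambda)$ phases, all injections of all instances are complete except
with probability $\delta/8$. In that event we use fixed injections. The
procedure is symmetric in the devices, so given completion the injections are
uniform and independent. The total sampling error is at most $\delta/4$.

From fixed locations, device $i$ is sent $f(i)$, device $f(i)$ is sent
$f'(\sigma(i))$, and device $f'(j)$ is sent $j$. The pattern of this last step
depends only on $f$ and $f'$, which Lemma~\ref{lem:relay} includes in the
view. Each device receives $O(Q)$ entries of $O(\log N)$ bits.

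\end{document}
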